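# Rényi Differential Privacy of Propose-Test-Release with a Free Test and Optimal Safety Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Propose-Test-Release (PTR) lowers the noise added to a statistic of global sensitivity 1 from $\sigma_1$ to $\tau\sigma_1$. It does so on datasets with a large safety margin, meaning a large distance from every dataset whose local sensitivity exceeds $\tau$. The Rényi differential privacy (RDP) bound of Wang, Mahloujifar, Wang, Jia and Mittal charges both for the test and for the event that the test errs. The second charge forces a margin of $\Omega(\tau^{-2})$ at any fixed order.

We redesign PTR to remove both charges. Our mechanism satisfies $(\alpha,\alpha/(2\sigma_1^2))$-RDP at every order, exactly as the Gaussian mechanism with noise $\sigma_1$ does. In dimension $d$ it needs a margin of $(1+o(1))\sigma_1\sqrt{2d\log(1/\tau)}$ as $\tau\to0$. This is optimal among all mechanisms, including the leading constant. For orders up to a fixed $\omega$, a second mechanism publishes its test result and needs a margin of $O(\log(1/\tau))$ in every dimension. Its margin is optimal up to an additive constant independent of $d$ and $\tau$. Under Poisson subsampling, the first mechanism inherits the RDP of the sampled Gaussian mechanism at all orders, and the second at integer orders up to $\omega$.

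## 1 Introduction

Noise calibrated to global sensitivity protects the worst dataset, and is often far more than a typical dataset requires. Propose-Test-Release [DL09] is a standard remedy. One proposes a bound $\tau$ on the local sensitivity and privately tests whether the input is far from every dataset that violates it. If so, noise calibrated to $\tau$ is used.

Repeated use of PTR calls for a Rényi guarantee, and Wang et al. [WMW+22] gave the first one. They consider a target $f_1$ and a robust statistic $f_2$, both of global sensitivity 1. Their algorithm publishes the safety margin of $f_2$ with $\mathrm{Lap}(b)$ noise. If the result exceeds $B=b\log(1/(2\delta_0))$, it releases $f_2$ with Gaussian noise of scale $\sigma_2=\tau\sigma_1$. Otherwise it releases $f_1$ with noise of scale $\sigma_1$. Their main result [WMW+22, Theorem 4.3] bounds the RDP at order $\alpha$ by

$$
\max\left\{\frac{1}{\alpha-1}\log\left((1-\delta_0)e^{\frac{\alpha(\alpha-1)}{2\sigma_1^2}}+\delta_0e^{\frac{\alpha(\alpha-1)}{2\sigma_2^2}}\right),\ \ \frac{\alpha}{2\sigma_1^2}+\varepsilon^{(b)}_{\rm Lap}(\alpha)\right\},\tag{1}
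$$

where $\varepsilon^{(b)}_{\rm Lap}$ is the RDP of the Laplace mechanism.

Both terms exceed $\alpha/(2\sigma_1^2)$, the cost of the plain Gaussian mechanism. The first is the more serious. As $\alpha\to\infty$ it is asymptotic to $\alpha/(2\sigma_2^2)$, the cost of using the small noise with no test at all. At a fixed order, keeping it below $\varepsilon$ requires

$$
\log(1/\delta_0)\ge(\alpha-1)\left(\frac{\alpha}{2\tau^2\sigma_1^2}-\varepsilon\right).\tag{2}
$$

The small noise is therefore likely to be used only when the margin is $\Omega(\tau^{-2})$.

We show that neither overhead is inherent to PTR, and we determine the margin that is necessary. In the table, $\tau\to0$ while $\sigma_1$, the order $\omega$ and the success probability are fixed.

| | RDP at order $\alpha$ | Required margin | Optimality of the margin |
|---|---|---|---|
| [WMW+22] | Equation (1) | $\Omega(\tau^{-2})$ to keep (1) bounded at one order | not optimal |
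| Theorem 4.2 ($f_1=f_2$) | $\frac{\alpha}{2\sigma_1^2}$ for all $\alpha$ | $(1+o(1))\sigma_1\sqrt{2d\log(1/\tau)}$ | up to a factor $1+o(1)$ |
| Theorem 4.4 (any $f_1$, fallback noise $\sqrt2\sigma_1$) | $\frac{\alpha}{2\sigma_1^2}$ for $\alpha\le\omega$ | $\frac{\log(1+C)}{\log(\omega/(\omega-1))}+O(1)$ | up to an additive $O(1)$ |

Here $C=\frac d2\log\big(1+\frac1{d\sigma_2^2}\big)$, which is at most $\frac1{2\sigma_2^2}$ in every dimension.

**Technical Overview.** When the margin is positive, the statistic moves by at most $\tau$ between neighbors. The large-noise branch then uses only a fraction of its privacy budget, and we spend the remainder on changing the probability of passing the test. When the margin is zero, we never pass. The passing probability can rise from zero because the test result is hidden, so a small enough amount of narrow noise is concealed under the wide noise. A differential inequality for the Gaussian isoperimetric function shows how fast this probability may grow. For bounded orders, a direct moment computation takes its place. The lower bounds come from packing arguments.

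**Applications of PTR in ML.** Our guarantees coincide with those of the Gaussian mechanism. Robust SGD with PTR can therefore use the moments accountant of ordinary DP-SGD without modification (Section 5).

## 2 Related Work

PTR was introduced in [DL09], and the closest work to ours is [WMW+22]. Appendix A.1.1 of that paper asks whether withholding the noisy margin can improve privacy, and reports an attempt that gives a weaker bound. Theorem 4.2 shows that it can, once the test and the tails of the noise are redesigned. Generalized PTR [RZW23] tests data-dependent privacy losses, and pays for both the test and its failure probability. Hartmann et al. [HBBW22] observed that a failed test leaves unused budget. Lin et al. [LWMW25] make PTR purely private on a bounded range, with extra budget and extra noise. They also use a broad mixture component to help absorb a very rare event.

Smooth sensitivity [NRS07] also adapts the noise to local sensitivity. Bun and Steinke [BS19] obtain concentrated privacy with it for real-valued statistics. Their bounds include a charge for varying the noise scale. Moreover, $t$-smooth sensitivity can need a margin of about $\log(1/\tau)/t$ to fall to $\tau$, whereas our margin grows as $\sqrt{\log(1/\tau)}$.

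Several of our tools come from earlier work. Bun et al. [BDRS18] showed that bounded Rényi orders permit noise with doubly exponential tails, and the logarithmic rate in Theorem 4.4 is an instance of that phenomenon. What we add there is the absence of privacy overhead and optimality up to an additive constant. Recursively defined release probabilities appear in partition selection [DVGM22, HM26]. Huber noise was proposed for privacy in [GMTK22], and we use a radial version. Bounding the derivative of a probability by the isoperimetric function is familiar from Gaussian analysis [BL96]. Our lower bounds follow the packing method of [HT10, BS16, BDRS18].

## 3 Background

**Rényi Differential Privacy.** Datasets are finite multisets. We write $\mathrm{dist}(S,S')$ for the number of additions and removals needed to turn $S$ into $S'$. Datasets at distance 1 are *adjacent*. For $\alpha>1$, let
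$$E_\alpha(P\|Q)=\int P^\alpha Q^{1-\alpha},\qquad D_\alpha(P\|Q)=\frac{\log E_\alpha(P\|Q)}{\alpha-1}.$$

**Definition 3.1** ([Mir17]). A mechanism $\mathcal M$ is $(\alpha,\varepsilon)$-RDP if $D_\alpha(\mathcal M(S)\|\mathcal M(S'))\le\varepsilon$ for all adjacent $S,S'$.

We use the following standard facts [Mir17, vEH14]. The moment $E_\alpha$ is jointly convex. The divergence $D_\alpha$ is nondecreasing in $\alpha$, is lower semicontinuous, and does not increase under post-processing. RDP adds under adaptive composition. Finally, $D_\alpha(\mathcal N(x,\sigma^2\mathbf I)\|\mathcal N(x',\sigma^2\mathbf I))=\alpha\|x-x'\|^2/(2\sigma^2)$.

**Gaussian Differential Privacy.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Definition 3.2** ([DRS22]). A mechanism is $\mu$-GDP if, for all adjacent $S,S'$ and all events $A$,
$$\Pr[\mathcal M(S')\in A]\le\Phi\big(\Phi^{-1}(\Pr[\mathcal M(S)\in A])+\mu\big).$$

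By Blackwell's theorem (see [DRS22]), this holds exactly when each pair $(\mathcal M(S),\mathcal M(S'))$ is the image of $(\mathcal N(0,1),\mathcal N(\mu,1))$ under a common Markov kernel. Hence $\mu$-GDP implies $(\alpha,\alpha\mu^2/2)$-RDP for all $\alpha>1$.

The Gaussian isoperimetric function is $I(u)=\varphi(\Phi^{-1}(u))$, with $I(0)=I(1)=0$. It is concave and symmetric about $1/2$, and $I(u)\ge\frac12\min\{u,1-u\}$.

**Sensitivity and safety margin.** Let $\mathbb{LS}_f(S)$ be the supremum of $\|f(S)-f(S')\|$ over $S'$ adjacent to $S$, in the Euclidean norm. Let $\mathbb{GS}_f=\sup_S\mathbb{LS}_f(S)$. Throughout, $f_1$ and $f_2$ take values in $\mathbb R^d$ and have global sensitivity at most 1. We fix $\tau\in(0,1)$ and $\sigma_1>0$, and put $\sigma_2=\tau\sigma_1$. The safety margin is
$$\Delta(S)=\min\{\mathrm{dist}(S,\tilde S):\mathbb{LS}_{f_2}(\tilde S)>\tau\}\in\{0,1,\dots,\infty\}.$$
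Our upper bounds use only two of its properties. For adjacent $S,S'$:

- **(M1)** $\Delta(S)\le\Delta(S')+1$.
- **(M2)** $\|f_2(S)-f_2(S')\|\le\tau$, unless $\Delta(S)=\Delta(S')=0$.

**Definition 3.3.** A mechanism is *$(m,\beta)$-accurate* if, whenever $\Delta(S)\ge m$, the vector it releases is within total variation distance $\beta$ of $\mathcal N(f_2(S),\sigma_2^2\mathbf I)$.

We fix $\beta\in(0,1/4]$ and write $\ell=\log(2/\beta)$ and $\log_+=\max\{\log,0\}$.

## 4 Propose-Test-Release and Rényi Differential Privacy

This section presents the two mechanisms, the lower bounds and the subsampled guarantees. The theorems are proved in Appendix A. We first note that improving on (1) requires a change of mechanism.

**Remark 4.1.** The bound (1) is attained by the algorithm of [WMW+22]. Take $f_1(S)=|S|$ and $f_2(S)=\tau|S|+(1-\tau)\mathbf 1[S\ne\emptyset]$, so that $\Delta(S)=(|S|-1)_+$. Adjacent datasets of sizes 0 and 1 attain the first term. Those of sizes 1 and 2 attain the second.

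### 4.1 Propose-Test-Release with a Hidden Test

**The noise.** Let $c=\sqrt d+\sqrt{2\ell}$. Let $\xi\in\mathbb R^d$ have density proportional to $e^{-V}$, where
$$V(y)=\tfrac12\|y\|^2-\tfrac12(\|y\|-c)_+^2.$$
This is a standard Gaussian whose tail beyond radius $c$ has been made exponential. It is within total variation distance $\beta/2$ of $\mathcal N(0,\mathbf I)$ (Lemma A.2).

**The test.** For $H,L\ge0$, define
$$
\lambda(H)=e^HI(e^{-H}),\qquad
\kappa(H)=\min\Big\{\lambda(H),\ c,\ c\sqrt{\tfrac{2H+2}{d+H}}\Big\},\qquad
v(L)=\inf_{H\ge0}\big[\lambda(H+L)-\kappa(H)\big].
$$
The speed at which a passing probability $p$ may change is
$$s(p)=(1-\tau)\max\big\{p\,v(\log(1/p)),\ \tfrac12(1-p)\tau^d\big\},$$
where the first entry is 0 at $p=0$. This function is continuous and positive on $[0,1)$ (Lemma A.1). Set
$$\Theta(p)=\int_0^p\frac{du}{s(u)},\qquad T=\Theta(1-\beta/2),\qquad p_k=\Theta^{-1}\big(\min\{k/\sigma_1,T\}\big).$$
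The schedule $(p_k)$ does not depend on the data or on $f_2$. It starts at $p_0=0$.

> **Algorithm 1: PTR with a hidden test.**
> 1. Compute $\Delta(S)$ and draw $\xi$.
> 2. With probability $p_{\Delta(S)}$, return $f_2(S)+\sigma_2\xi$. Otherwise return $f_2(S)+\sigma_1\xi$.
>
> The branch taken is not published.

### 4.2 RDP of Propose-Test-Release at All Orders

**Theorem 4.2 (PTR with no privacy overhead).** *Algorithm 1 is $(1/\sigma_1)$-GDP. In particular, it is*
$$\Big(\alpha,\ \frac{\alpha}{2\sigma_1^2}\Big)\text{-RDP for every }\alpha>1.$$
*It is $(\sigma_1T,\beta)$-accurate. There is a universal constant $K$ such that, for $\tau\le1/2$,*
$$T\le\sqrt{2d\log(1/\tau)}+K\Big((\sqrt d+\sqrt\ell)\log\log(8/\tau)+\ell^3\Big).$$

The RDP bound is strictly below both terms of (1), for every $\alpha$, $b$ and $\delta_0>0$. Algorithm 1 has the privacy guarantee of the Gaussian mechanism with noise $\sigma_1$. It never uses a larger noise scale, and on datasets with enough margin it uses the scale $\tau\sigma_1$ with probability $1-\beta/2$.

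One may want a separate fallback $f_1$ and a published noisy margin, as in [WMW+22]. In that case the first term of (1) can still be deleted.

**Corollary 4.3.** *In the algorithm of [WMW+22], replace the release of $f_2(S)+\mathcal N(0,\sigma_2^2\mathbf I)$ by Algorithm 1. For every $\delta_0$ and every $\alpha>1$, the result is $\big(\alpha,\frac{\alpha}{2\sigma_1^2}+\varepsilon^{(b)}_{\rm Lap}(\alpha)\big)$-RDP. It is $(m,2\beta)$-accurate for $m=\max\{\sigma_1T,\ B+b\log(1/\beta)\}$.*

*Proof.* Both branches are now $(\alpha,\alpha/(2\sigma_1^2))$-RDP on all datasets, so adaptive composition applies. When $\Delta(S)\ge m$, the Laplace test fails with probability at most $\beta$. ∎

In particular, $\delta_0$ may be a constant, and the constraint (2) disappears.

### 4.3 RDP of Propose-Test-Release at Bounded Orders

The moments accountant uses only orders up to some $\omega>1$. For these, the dependence on dimension can be removed. The test result can also be published, and $f_1$ can be arbitrary.

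Choose a fallback noise scale $\sigma_0>0$ and a parameter $\nu>0$. Put
$$
C=\frac d2\log\Big(1+\frac1{d\sigma_2^2}\Big),\qquad
\Lambda=\min\Big\{\frac{\omega}{2\sigma_2^2},\ \frac{\omega^2C}{\omega-1}+\ell\Big\},\qquad
L_*=\omega\Lambda+\log_+\frac2{\nu^2}.
$$
Let $x_0=\beta/2$ and $x_{i+1}=x_i+\eta_i$, where $\eta_i>0$ is the unique solution of
$$(\omega-1)\eta_i+2\operatorname{arsinh}\frac{\eta_i}{2\nu}=x_i.\tag{3}$$
Let $m$ be the first index with $x_m\ge L_*$, and set $\pi_k=\exp(-x_{(m-k)_+})$.

> **Algorithm 2: PTR with a published test.**
> 1. With probability $1-\pi_{\Delta(S)}$, return "fail" and $f_1(S)+\mathcal N(0,\sigma_0^2\mathbf I)$.
> 2. Otherwise, secretly set $\sigma^2=\sigma_2^2$ with probability $1-\beta/2$, and $\sigma^2=\sigma_2^2+1/d$ with probability $\beta/2$. Return "pass" and $f_2(S)+\mathcal N(0,\sigma^2\mathbf I)$.

**Theorem 4.4 (Dimension-free PTR).** *For every $\alpha\in(1,\omega]$, Algorithm 2 is $(\alpha,\varepsilon(\alpha))$-RDP with*
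$$\varepsilon(\alpha)=\frac\alpha2\max\Big\{\frac1{\sigma_1^2},\ \frac1{\sigma_0^2}+\nu^2\Big\}.$$
*It is $(m,\beta)$-accurate, and $m$ satisfies both*
$$
m\le\Big\lceil\Big(\omega+\frac1\nu\Big)\log_+\frac{2L_*}{\beta}\Big\rceil
\qquad\text{and}\qquad
m\le\frac{\log(1+C)}{\log\frac{\omega}{\omega-1}}+O_{\omega,\nu,\beta}(1).
$$

With $\sigma_0=\sigma_1$, as in [WMW+22], the only overhead is $\alpha\nu^2/2$. This is below $\varepsilon_{\rm Lap}^{(b)}(\alpha)$ on $(1,\omega]$ once $\nu$ is small enough in terms of $b$ and $\omega$. With any $\sigma_0>\sigma_1$ and $\nu^2=\sigma_1^{-2}-\sigma_0^{-2}$, there is no overhead.

For example, take $\sigma_1=5$, $\tau=\beta=0.01$, $\omega=20$ and $\sigma_0=1/\nu=5\sqrt2$. Theorem 4.4 gives $\varepsilon(20)=0.4$ with $m\le450$, in every dimension. For (1) to be at most 1 at order 20, one needs $b>1$, and then (2) gives $B>75{,}000$.

### 4.4 Optimality

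The next bounds apply to every mechanism, whether or not it has the form of PTR.

**Theorem 4.5 (Lower bounds on the margin).** *Fix $d$, $\sigma_1$, $\tau$ and an integer $m\ge0$. For each statement below, there is a function $f_2$ over a finite data universe, with $\mathbb{GS}_{f_2}\le1$, for which the statement holds.*

*(a) If an $(m,1/4)$-accurate mechanism is $(\alpha,\alpha/(2\sigma_1^2))$-RDP for all $\alpha>1$, then*
$$m\ge\sigma_1\big(\sqrt{2d\log(1/\tau)}-6\sqrt d\big)-1.$$

*(b) If an $(m,1/4)$-accurate mechanism is $(\omega,\varepsilon)$-RDP, then*
$$m\ge\frac{\log(1+C)-\log\big(100(1+(\omega-1)\varepsilon)\big)}{\log\frac\omega{\omega-1}}-1.$$

Fix $\sigma_1$ and $\beta$. By Theorem 4.2 and part (a), the least margin achievable for every $f_2$ at all orders is $(1+o(1))\sigma_1\sqrt{2d\log(1/\tau)}$ as $\tau\to0$, uniformly in $d$. By Theorem 4.4 and part (b), at a fixed order $\omega$ and a fixed budget $\varepsilon\ge\omega/(2\sigma_1^2)$ it is
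$$\frac{\log(1+C)}{\log(\omega/(\omega-1))}+O(1),$$
uniformly in both $d$ and $\tau$.

The privacy level is also optimal as $\beta\to0$. For $f_2(S)=\tau|S|e_1$, every dataset has infinite margin. By lower semicontinuity, every $(m,\beta)$-accurate mechanism for this function has RDP at least $\alpha/(2\sigma_1^2)-o(1)$ at order $\alpha$ as $\beta\to0$.

### 4.5 RDP for Poisson Subsampled Propose-Test-Release

Poisson subsampling keeps each record independently with probability $q$. The RDP of the sampled Gaussian mechanism is [MTZ19]
$$\varepsilon_{\rm SG}(\alpha)=D_\alpha\big((1-q)\mathcal N(0,\sigma_1^2)+q\mathcal N(1,\sigma_1^2)\ \big\|\ \mathcal N(0,\sigma_1^2)\big).$$

**Theorem 4.6 (Subsampled PTR).** *Let $q\in(0,1]$.*

*(a) Subsampled Algorithm 1 is $(\alpha,\varepsilon_{\rm SG}(\alpha))$-RDP for every real $\alpha>1$.*

*(b) If $\sigma_0^{-2}+\nu^2\le\sigma_1^{-2}$, subsampled Algorithm 2 is $(\alpha,\varepsilon_{\rm SG}(\alpha))$-RDP for every integer $\alpha\in[2,\omega]$.*

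In comparison, [WMW+22, Theorem 4.4] contains terms for the test and for $\delta_0/\sigma_2^2$. It also requires $\sigma_2\ge4$ and restricts $q$ and $\alpha$.

## 5 Private and Robust SGD with Propose-Test-Release

Wang et al. aggregate gradients with the trimmed sum $\mathrm{TSUM}_F$. This function discards the $F$ gradients of largest norm and adds the rest. We clip gradients to norm 1 and break ties by a fixed total order.

Adding a gradient to a batch adds at most one element to the retained multiset and removes none. The global sensitivity is therefore at most 1. If the original batch has at most $F-1$ gradients of norm above $\tau$, the newly retained element has norm at most $\tau$. Hence
$$\big(F-\#\{x\in S:\|x\|>\tau\}\big)_+$$
satisfies (M1) and (M2), and can serve as $\Delta(S)$.

Now run SGD on Poisson batches with Algorithm 2 as the aggregator, taking $f_2=\mathrm{TSUM}_F$ and $\sigma_0^{-2}+\nu^2\le\sigma_1^{-2}$. The fallback $f_1$ may be the sum or the trimmed sum. By Theorem 4.6, $n$ steps are $(\alpha,n\varepsilon_{\rm SG}(\alpha))$-RDP at all integer orders up to $\omega$. This is the guarantee of DP-SGD with noise multiplier $\sigma_1$.

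Suppose a batch has at most $F-m$ gradients of norm above $\tau$. Then, with probability at least $1-\beta$, that step uses the trimmed sum with noise $\tau\sigma_1$. The number of additional gradients that must be trimmed for privacy is thus $m=O(\log(1/\tau))$.

## 6 Conclusion and Limitation

PTR can be run at the privacy cost of its Gaussian release alone. The margin needed is determined asymptotically when all orders are controlled, and up to an additive constant when the orders are bounded.

Algorithm 1 hides its test and uses noise that is only approximately Gaussian. Its margin grows as $\sqrt d$, which Theorem 4.5 shows is unavoidable for small $\tau$, so Algorithm 2 is the better choice for large models. When $f_1\ne f_2$ and the fallback noise is exactly $\sigma_1$, our bounds retain a charge for the test. We do not claim that the dependence on $\beta$ is optimal, and we have not evaluated the mechanisms experimentally.

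## Appendix A: Proofs

### A.1 Two Lemmas

**Lemma A.1.** *The function $\lambda$ is increasing and concave. For $H,L\ge0$,*
$$\lambda(H+L)-\lambda(H)\ge\frac{L}{\sqrt{2H+2L+4}},\qquad \lambda(H)\ge\sqrt{2H+4}-2.\tag{4}$$
*The function $v$ is nondecreasing, and $s$ is continuous and positive on $[0,1)$.*

*Proof.* For $H>0$, define $z$ by $\Phi(-z)=e^{-H}$. Let $Z$ be standard normal. Then $\lambda=\varphi(z)/\Phi(-z)$, so $dH/dz=\lambda$ and $d\lambda/dz=\lambda(\lambda-z)$. Thus
$$\lambda'(H)=\lambda-z=\mathbb E[Z-z\mid Z>z]>0.$$
The derivative of this quantity in $z$ is $\lambda(\lambda-z)-1=-\mathrm{Var}(Z\mid Z>z)<0$. Hence $\lambda$ is concave.

Let $M_j=\int_0^\infty t^je^{-zt-t^2/2}dt$, so that $\lambda'(H)=M_1/M_0$. Integration by parts gives $M_0=zM_1+M_2$ and $2M_1=zM_2+M_3$. Put $y=M_2/M_1$. Cauchy–Schwarz gives $M_2^2\le M_1M_3$, so $y^2+zy\le2$. Therefore
$$\lambda'(H)^{-2}=(z+y)^2\le z^2+4.$$
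For $z\ge0$ we have $z^2\le2H$. For $z<0$, concavity and the bound at $z=0$ give $\lambda'(H)\ge1/2$. In both cases $\lambda'(H)\ge(2H+4)^{-1/2}$. Integrating, with $\lambda(0)=0$, gives (4).

The function $v$ is an infimum of increasing concave functions, and $0\le v\le\lambda$. It is therefore nondecreasing and continuous on $(0,\infty)$. Finally, $p\,v(\log(1/p))\le I(p)\to0$ as $p\to0$, which gives the claim about $s$. ∎

**Lemma A.2.** *(i) The density of $\xi$ is at least $1-\beta/2$ times the standard Gaussian density.*

*(ii) Let $e$ be a unit vector, and let $E$ be a Borel set with $\Pr[\xi\in E]=g>0$. With $H=\log(1/g)$,*
$$\big|\mathbb E\big[\langle e,\nabla V(\xi)\rangle\mathbf 1_E(\xi)\big]\big|\le g\,\kappa(H)\le I(g).$$

*Proof.* (i) Let $Z\sim\mathcal N(0,\mathbf I)$ and $a=\sqrt{2\ell}$. Gaussian concentration gives $\Pr[\|Z\|>c+t]\le e^{-(a+t)^2/2}$. Hence
$$
(2\pi)^{-d/2}\int e^{-V}=\mathbb E\,e^{(\|Z\|-c)_+^2/2}\le1+\int_0^\infty te^{t^2/2}e^{-(a+t)^2/2}dt=1+\frac{e^{-\ell}}{a^2}\le1+\frac\beta2 .
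$$
Since $V(y)\le\|y\|^2/2$, the claim follows.

(ii) The function $V$ is convex, and $\nabla V$ is the projection onto the ball of radius $c$. In particular, $\nabla V$ is 1-Lipschitz and bounded by $c$. This gives the bound $gc$. We prove the other two bounds in the definition of $\kappa$.

*The bound $g\lambda(H)=I(g)$.* First consider a probability density $e^{-W}$ on $\mathbb R$, with $W$ convex and $W'$ 1-Lipschitz. Among sets $E$ of probability $g\in(0,1)$, the integral $\int_EW'e^{-W}$ is largest for a half-line $(t,\infty)$. Its value there is $\rho=e^{-W(t)}$.

Put $a=W'(t)$. Then $W(t+u)\le W(t)+au+u^2/2$ for all $u$. Integrating the resulting lower bound on the density over $u>0$ and over $u<0$ gives
$$g\ge\rho\,\frac{\Phi(-a)}{\varphi(a)},\qquad 1-g\ge\rho\,\frac{\Phi(a)}{\varphi(a)}.$$
With $g_a=\Phi(-a)$, concavity of $I$ yields
$$\rho\le I(g_a)\min\Big\{\frac g{g_a},\frac{1-g}{1-g_a}\Big\}\le I(g).$$
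Since $\int W'e^{-W}=0$, applying this to the complement of $E$ bounds the absolute value as well. In $\mathbb R^d$, apply this bound on each line parallel to $e$, and average over the lines using concavity of $I$.

*The bound $gc\sqrt{(2H+2)/(d+H)}$.* For $d=1$ this is weaker than $gc$, so assume $d\ge2$. Let $U=\langle e,\xi\rangle/\|\xi\|$, so that $|\langle e,\nabla V(\xi)\rangle|\le c|U|$.

The direction of $\xi$ is uniform. Thus $\sqrt{1-U^2}$ has density proportional to $u^{d-2}(1-u^2)^{-1/2}$ on $(0,1)$. The second factor is increasing, so rescaling the integral gives $\Pr[\sqrt{1-U^2}\le u]\le u^{d-1}$. Consequently $Y=-\frac{d-1}2\log(1-U^2)$ satisfies $\Pr[Y>y]\le e^{-y}$, and
$$\mathbb E[Y\mid\xi\in E]\le\int_0^\infty\min\{1,e^{H-y}\}\,dy=H+1.$$
Jensen's inequality and $1-e^{-x}\le x/(1+x/2)$ now give
$$\mathbb E[U^2\mid\xi\in E]\le1-e^{-2(H+1)/(d-1)}\le\frac{2H+2}{d+H}.$$
Cauchy–Schwarz finishes the proof. ∎

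### A.2 Rényi DP at All Orders: Proof of Theorem 4.2

**Privacy.** Fix adjacent $S,S'$ and a Borel set $A$. All output densities are positive. We may therefore assume that $A$ and its complement both have positive Lebesgue measure.

We interpolate between the two output distributions. Let $\theta=\min\{\Delta(S)/\sigma_1,T\}$, and define $\theta'$ in the same way for $S'$. For $t\in[0,1]$, put
$$x(t)=(1-t)f_2(S)+tf_2(S'),\qquad p(t)=\Theta^{-1}\big((1-t)\theta+t\theta'\big),$$
$$g(t)=\Pr[x(t)+\sigma_2\xi\in A],\qquad w(t)=\Pr[x(t)+\sigma_1\xi\in A],\qquad P=pg+(1-p)w.$$
Then $P(0)$ and $P(1)$ are the probabilities of $A$ on $S$ and on $S'$. Since $(\Phi^{-1})'=1/I$, it suffices to prove
$$\sigma_1|P'(t)|\le I(P(t)).\tag{5}$$

By (M1), $|p'|\le s(p)/\sigma_1$. Because $\nabla V$ is bounded and continuous, we may differentiate under the integral:
$$\nabla_x\Pr[x+\sigma\xi\in A]=\sigma^{-1}\,\mathbb E\big[\nabla V(\xi)\,\mathbf 1[x+\sigma\xi\in A]\big].\tag{6}$$

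**Case 1: $\Delta(S)=\Delta(S')=0$.** Here $p\equiv0$ and $\|x'\|\le1$. Inequality (5) follows from (6) and Lemma A.2.

**Case 2: at least one margin is positive.** Now $\|x'\|\le\tau$ by (M2). Fix $t$. Replacing $A$ by its complement changes neither side of (5), so assume $g\ge w$. Let $H=\log(1/g)$ and $J=g\kappa(H)\le I(g)$. By (6) and Lemma A.2,
$$\sigma_1|P'|\le pJ+\tau(1-p)I(w)+s(p)(g-w).$$
Let $R=I(P)-pJ$ be the budget left over by the small-noise branch. Concavity of $I$ gives $R\ge(1-p)I(w)$. Hence
$$\sigma_1|P'|\le I(P)-(1-\tau)R+s(p)(g-w).\tag{7}$$
We bound $R$ from below in two ways.

First, suppose $p>0$ and let $L=\log(1/p)$. The function $u\mapsto I(pg+(1-p)u)-pJ$ is concave on $[0,g]$. It is nonnegative at $u=g$. At $u=0$ it equals $pg\,(\lambda(H+L)-\kappa(H))\ge pg\,v(L)$. Evaluating it at $u=w$ gives
$$R\ge(1-w/g)\,pg\,v(L)=p\,v(L)\,(g-w).$$

Second, $V$ increases along rays. The density of $\sigma_2\xi$ is therefore at most $\tau^{-d}$ times that of $\sigma_1\xi$, which gives $g\le\tau^{-d}w$. Also $g-w\le1-w$. Thus
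$$R\ge\tfrac12(1-p)\min\{w,1-w\}\ge\tfrac12(1-p)\tau^d(g-w).$$

Together these bounds give $(1-\tau)R\ge s(p)(g-w)$. So (7) implies (5).

**Accuracy.** If $\Delta(S)\ge\sigma_1T$, the passing probability is $1-\beta/2$. By Lemma A.2(i), the output density is then at least $(1-\beta/2)^2\ge1-\beta$ times the density of $\mathcal N(f_2(S),\sigma_2^2\mathbf I)$.

**The bound on $T$.** Assume $\tau\le1/2$. All implied constants below are universal. Let
$$L_0=d\log(1/\tau),\qquad \bar c=c+2,\qquad L_1=2\bar c^2.$$
Use the second entry of $s$ on $[0,\tau^d]$ and the first entry on $[\tau^d,1-\beta/2]$. Substituting $L=\log(1/p)$ gives
$$(1-\tau)T\le4+\int_{\beta/2}^{L_0}\frac{dL}{v(L)}.\tag{8}$$

*Large $L$.* By (4) and $\kappa\le c$, we have $v(L)\ge\sqrt{2L}-\bar c$. If $L_0>L_1$, then
$$
\int_{L_1}^{L_0}\frac{dL}{v(L)}\le\int_{2\bar c}^{\sqrt{2L_0}}\frac{y\,dy}{y-\bar c}\le\sqrt{2L_0}+\bar c\log\frac{\sqrt{2L_0}}{\bar c}\le\sqrt{2L_0}+\bar c\log\log\frac8\tau.\tag{9}
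$$
The last step uses $\bar c\ge\sqrt d$.

*Small $L$.* We claim that
$$\int_{\beta/2}^{L_1}\frac{dL}{v(L)}=O(\sqrt d+\ell^3).\tag{10}$$
Write $G=\lambda(H+L)-\kappa(H)$, so that $v(L)=\inf_HG$. Note that $\ell>2$.

Suppose first that $d<(16\ell)^3$, so that $\bar c=O(\ell^{3/2})$. Let $L\le L_1$.

- If $H\ge L_1$, then (4) and $\kappa\le c$ give $G\ge\bar c\ge L/(2\bar c)$.
- If $H<L_1$, then (4) and $\kappa\le\lambda$ give $G\ge L/\sqrt{4L_1+4}\ge L/(3\bar c)$.

The integral in (10) is therefore at most $3\bar c(\log L_1+\ell)=O(\ell^3)$.

Now suppose that $d\ge(16\ell)^3$. Then $c\le\sqrt d\,(1+d^{-1/3})$ and $L_1=O(d)$. For $L\le d$, put
$$h=\max\{16d^{2/3},\sqrt{Ld}\}\in[L,d],\qquad y=h/d\in[16d^{-1/3},1].$$
If $H\le h$, then (4) gives $G\ge L/\sqrt{4h+4}\ge L/(5\sqrt h)$.

If $H>h$, we use $(1+y)^{-1/2}\le1-y/4$, valid on $[0,1]$, to obtain
$$\kappa(H)\le\sqrt{2H+2}\,\frac{1+y/16}{\sqrt{1+y}}\le\sqrt{2H+2}\,\Big(1-\frac{3y}{16}\Big).$$
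By (4), $\lambda(H+L)\ge\sqrt{2H+2}-2$. Since $h^{3/2}/d\ge64$ and $h^2\ge Ld$,
$$G\ge\frac{3\sqrt2}{16}\,\frac{h^{3/2}}d-2\ge\frac{h^{3/2}}{5d}\ge\frac L{5\sqrt h}.$$

Thus, for all $L\le d$,
$$\frac1{v(L)}\le\frac{5\sqrt h}{L}\le\frac{20d^{1/3}}L+\frac{5d^{1/4}}{L^{3/4}}.$$
The integral over $[\beta/2,d]$ is at most $20d^{1/3}(\log d+\ell)+20\sqrt d$. This is $O(\sqrt d+\ell^3)$, because $d^{1/3}\ell\le\sqrt d+\ell^3$ by Young's inequality. On $[d,L_1]$ we have $v(L)\ge v(d)\ge\sqrt d/5$, so this interval contributes $O(\sqrt d)$. This proves (10).

Finally, combine (8), (9) and (10). Since $(1-\tau)^{-1}\le1+2\tau$ and $\tau\sqrt{2L_0}\le\sqrt d$, the stated bound on $T$ follows. ∎

### A.3 Rényi DP at Bounded Orders: Proof of Theorem 4.4

**Privacy.** Fix adjacent $S,S'$ and $\alpha\in(1,\omega]$. Put
$$u=\frac{\alpha(\alpha-1)}2,\qquad \mu^2=\max\{\sigma_1^{-2},\ \sigma_0^{-2}+\nu^2\},\qquad E_1=e^{u(\mu^2-\nu^2)}\ge1.$$
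The failing branch has moment at most $e^{u/\sigma_0^2}\le E_1$. Let $Q,Q'$ be the laws of the passing branch on $S,S'$, and let $\pi,\pi'$ be the passing probabilities. Since the branch is published, the moment of the whole output is at most
$$\pi^\alpha\pi'^{\,1-\alpha}E_\alpha(Q\|Q')+(1-\pi)^\alpha(1-\pi')^{1-\alpha}E_1.\tag{11}$$
We show that (11) is at most $e^{u\mu^2}$.

**Case 1: $\Delta(S)=\Delta(S')=0$.** We first check that $D_\omega(Q\|Q')\le\Lambda$. Joint convexity gives the bound $\omega/(2\sigma_2^2)$. For the other bound, let $\sigma_3^2=\sigma_2^2+1/d$, so that $(\sigma_3/\sigma_2)^d=e^C$. As densities,
$$Q\le e^C\,\mathcal N(f_2(S),\sigma_3^2\mathbf I),\qquad Q'\ge e^{-\ell}\,\mathcal N(f_2(S'),\sigma_3^2\mathbf I).$$
The inequality $y/(1+y)\le\log(1+y)$ at $y=1/(d\sigma_2^2)$ gives $\sigma_3^{-2}\le2C$. Hence
$$D_\omega(Q\|Q')\le\frac{\omega C}{\omega-1}+\ell+\frac\omega{2\sigma_3^2}\le\frac{\omega^2C}{\omega-1}+\ell.$$

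By monotonicity in the order,
$$E_\alpha(Q\|Q')\le e^{(\alpha-1)\Lambda}\le1+(\alpha-1)\Lambda e^{(\omega-1)\Lambda}\le1+2ue^{\omega\Lambda}.$$
In this case $\pi=\pi'\le e^{-L_*}\le\frac12\nu^2e^{-\omega\Lambda}$. So (11) is at most $E_1+u\nu^2\le E_1e^{u\nu^2}=e^{u\mu^2}$.

**Case 2: at least one margin is positive.** By (M2) and joint convexity, $E_\alpha(Q\|Q')\le e^{u/\sigma_1^2}\le e^{u\mu^2}$. If $\pi=\pi'$, we are done.

Otherwise write $\pi=e^{-L}$ and $\pi'=e^{-L'}$. By (M1), $\{L,L'\}=\{x_i,x_i+\eta_i\}$ for some $i$. Let $L''=\alpha L-(\alpha-1)L'$. By (3), each of $L,L',L''$ is at least
$$x_i-(\omega-1)\eta_i=2\operatorname{arsinh}\frac{\eta_i}{2\nu}>0.$$
On this range, the function $\psi(x)=\log(1-e^{-x})$ satisfies
$$\psi''(x)=-\frac1{4\sinh^2(x/2)}\ge-\frac{\nu^2}{\eta_i^2}.$$
So $\psi(x)+\nu^2x^2/(2\eta_i^2)$ is convex there. Apply convexity to $L=\frac1\alpha L''+\frac{\alpha-1}\alpha L'$, using $|L''-L'|=\alpha\eta_i$. This gives
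$$\alpha\psi(L)-(\alpha-1)\psi(L')\le\psi(L'')+u\nu^2.$$
Therefore (11) is at most
$$e^{-L''}e^{u\mu^2}+(1-e^{-L''})e^{u\nu^2}E_1=e^{u\mu^2}.$$

**Accuracy.** If $\Delta(S)\ge m$, the algorithm passes and uses the scale $\sigma_2$ with probability $e^{-\beta/2}(1-\beta/2)\ge1-\beta$.

**The bounds on $m$.** Put $a=\omega+1/\nu$. Since $\operatorname{arsinh}y\le y$, equation (3) gives $\eta_i\ge x_i/(a-1)$. Hence $x_i\ge(\beta/2)e^{i/a}$, which is the first bound.

For the second, put $r=\omega/(\omega-1)$ and rewrite (3) as
$$x_{i+1}=rx_i(1-\gamma_i),\qquad \gamma_i=\frac{2\operatorname{arsinh}(\eta_i/(2\nu))}{\omega x_i}\in(0,1/\omega).$$
Since $\eta_i\le x_i/(\omega-1)$, we have $\gamma_i=O_{\omega,\nu}(\log(2+x_i)/x_i)$. The $x_i$ grow at least geometrically, so $\sum_i\gamma_i<\infty$ and $\prod_i(1-\gamma_i)>0$. Thus $x_i\ge c_0r^i$ for a constant $c_0>0$ depending only on $\omega,\nu,\beta$. The second bound follows because $L_*=O_{\omega,\nu,\beta}(1+C)$. ∎

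### A.4 Lower Bounds: Proof of Theorem 4.5

**Construction.** Take integers $k\ge1$ and $1\le d'\le d$, chosen below. Put $\rho=2\sigma_2\sqrt{d'}$ and $n=m+k$. Let $\mathcal Z$ be a maximal $2\rho$-separated subset of the ball of radius $k$ in $\mathbb R^{d'}\subseteq\mathbb R^d$. Comparing volumes gives
$$N=|\mathcal Z|\ge\big(k/(2\rho)\big)^{d'}.$$
The data universe is $\mathcal Z$. Let $S_z$ consist of $n$ copies of $z$, and define
$$f_2(S)=\sum_{z\in\mathcal Z}z\,\min\Big\{1,\ \frac{(n-\mathrm{dist}(S,S_z))_+}{k}\Big\}.$$
Distinct datasets $S_z$ are at distance $2n$. So for any two adjacent datasets, at most one index $z$ contributes to either sum. Since $\|z\|\le k$, we get $\mathbb{GS}_{f_2}\le1$. Moreover, $f_2$ equals $z$ within distance $m$ of $S_z$, so $\Delta(S_z)\ge m$.

Let $A_z$ be the set of vectors whose projection onto $\mathbb R^{d'}$ is at distance less than $\rho$ from $z$. These sets are disjoint. By Markov's inequality, $\mathcal N(z,\sigma_2^2\mathbf I)$ gives $A_z$ mass at least $3/4$. An $(m,1/4)$-accurate mechanism $\mathcal M$ therefore has $\Pr[\mathcal M(S_z)\in A_z]\ge1/2$.

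Choose $z$ with $\Pr[\mathcal M(\emptyset)\in A_z]\le1/N$. Let $e^{-t_i}$ be the probability of $A_z$ after $i$ records have been removed from $S_z$. Then $t_0\le\log2$ and $t_n\ge\log N$. If $\mathcal M$ is $(\alpha,\varepsilon)$-RDP, Hölder's inequality gives
$$t_{i+1}\le\frac\alpha{\alpha-1}t_i+\varepsilon.\tag{12}$$

**Part (a).** Take $d'=d$ and $k=\lceil4\sigma_1\sqrt d\rceil$, so that $N\ge\tau^{-d}$. Put $\varepsilon=\alpha/(2\sigma_1^2)$ in (12) and take the infimum over $\alpha$. This gives $\sqrt{2t_{i+1}}\le\sqrt{2t_i}+1/\sigma_1$. Summing over $i$,
$$\sqrt{2d\log(1/\tau)}\le\sqrt{2\log2}+\frac{m+k}{\sigma_1}.$$
The claim follows from $k\le4\sigma_1\sqrt d+1$.

**Part (b).** With $r=\omega/(\omega-1)$, the claim is equivalent to
$$1+C\le100\,r^{m+1}\big(1+(\omega-1)\varepsilon\big).\tag{13}$$
If $\sigma_2^{-2}<64$, then $C<32$ and (13) holds for any $f_2$. Otherwise take $k=1$ and $d'=\min\{d,\lfloor1/(64\sigma_2^2)\rfloor\}$.

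- If $d'=d$, then $y=1/(d\sigma_2^2)\ge64$, so $(y/16)^4\ge1+y$. Hence $\log N\ge\frac d2\log(y/16)\ge C/4$.
- If $d'<d$, then $d'\ge1/(128\sigma_2^2)\ge C/64$. Hence $\log N\ge d'\log2\ge C/100$.

By (12) at order $\omega$, the quantity $t_i+(\omega-1)\varepsilon$ grows by a factor of at most $r$ in each step. Therefore
$$C/100\le t_{m+1}\le r^{m+1}\big(\log2+(\omega-1)\varepsilon\big).$$
Since $1+100\log2<100$, this implies (13). ∎

### A.5 Rényi DP for Subsampled PTR: Proof of Theorem 4.6

**Part (a).** Let $S'=S\cup\{x\}$, and write $G_j=\mathcal N(j,\sigma_1^2)$ for $j=0,1$. By Theorem 4.2, for every subsample $U$ of $S$ there is a Markov kernel taking $G_0$ to $\mathcal M(U)$ and $G_1$ to $\mathcal M(U\cup\{x\})$.

Average these kernels over the Poisson subsample $U$. The averaged kernel takes $G_0$ to the subsampled output on $S$. It takes $\bar G=(1-q)G_0+qG_1$ to the subsampled output on $S'$. By post-processing, the two divergences between these outputs are at most $D_\alpha(\bar G\|G_0)$ and $D_\alpha(G_0\|\bar G)$. Mironov, Talwar and Zhang [MTZ19] proved that $D_\alpha(G_0\|\bar G)\le D_\alpha(\bar G\|G_0)$ for every $\alpha>1$, which gives the claim.

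**Part (b).** We use [Ste22, Theorem 34]. It states that if a mechanism is $(j,\varepsilon(j))$-RDP for all integers $j\ge2$, then its Poisson subsampled version has moment at most
$$(1-q)^\alpha+\alpha q(1-q)^{\alpha-1}+\sum_{j=2}^\alpha\binom\alpha j(1-q)^{\alpha-j}q^je^{(j-1)\varepsilon(j)}$$
at every integer order $\alpha\ge2$.

Algorithm 2 has finite RDP at every order, since its passing probabilities take finitely many values in $(0,1)$. For $\alpha\le\omega$, only orders $j\le\omega$ enter the sum. For these, Theorem 4.4 allows $\varepsilon(j)=j/(2\sigma_1^2)$. The displayed expression is then the binomial expansion of $E_\alpha(\bar G\|G_0)$. ∎
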